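# Better Than Random Is Enough: How a Weak Expert Makes Causal Discovery Polynomial on Every DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a Markov equivalence class can take exponentially many conditional independence tests and exponentially many samples. We show that a very weak expert removes both barriers. The expert guesses the direction of each compelled edge correctly with probability at least $1/2+\gamma$, given its other answers, and may say anything about all other pairs. For every fixed $\gamma>0$, our algorithm Peel-Guess then learns every DAG on $d$ variables, however dense, in polynomial time. For linear Gaussian models with random weights it needs polynomially many samples, without assuming strong faithfulness. For in-degree at most $\Delta$, we prove that the optimal numbers of tests and of samples are both $2^{\Theta(\min\{\Delta,\gamma^{-2}\})}$, up to factors polynomial in $d$. Peel-Guess attains these rates without knowing $\gamma$ or $\Delta$, and keeps the expert-free rate when the expert is adversarial. By contrast, even perfect knowledge of the skeleton leaves both exponential barriers in place.

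## 1 Introduction

With unlimited faithful data, the Markov equivalence class of a causal DAG can be read off from conditional independence tests (Spirtes et al., 2000). With limited resources there are two obstacles. The number of tests must grow exponentially with the in-degree (Mokhtarian et al., 2021). In addition, the strong faithfulness condition that makes all tests reliable fails for most edge weights on many graphs (Uhler et al., 2013).

Human experts and language models offer side information, but they make mistakes. Hiremath et al. (2025) proposed a safe way to use them: the expert chooses the order of the tests, and the data decide the outcomes. For an expert that predicts adjacencies with independent errors, they proved that the probability of recovering the skeleton increases with the expert's accuracy. This gives the sign of the gain but not its size.

Two questions remain. First, *can an expert who is only slightly better than random change the complexity of causal discovery?* Second, *what must that expert know, and how accurately?*

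**Contributions.** We answer both questions.

- **An exponential gain on arbitrary DAGs.** Direction guesses with advantage $\gamma$ reduce the numbers of tests and samples to $2^{O(\gamma^{-2})}\mathrm{poly}(d)$, with no restriction on the graph. The running time is a polynomial whose degree does not depend on $\gamma$ (Theorems 5.1 and 5.2).
- **Safety without calibration.** The same algorithm succeeds with $2^{O(\Delta)}\mathrm{poly}(d)$ tests and samples whatever the expert says.
- **Matching lower bounds.** Every method needs $2^{\Omega(\min\{\Delta,\gamma^{-2}\})}$ tests and samples, even if it is also told the true skeleton (Theorem 5.3).
- **A reduction to one cut.** The exponential search in a step of causal discovery can be replaced by the search for a single directed cut (Lemma 4.1). We list-decode that cut even when the comparisons on each side of it are arbitrary (Lemmas 4.2 and 4.3).

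## 2 Related Work

**Causal Discovery Without Advice.** MARVEL (Mokhtarian et al., 2021) uses $O(d^2+d\Delta^22^\Delta)$ tests, which is nearly optimal. We borrow its plan of eliminating variables in order of Markov blanket size. Our removable vertices are the potential sinks of Dor and Tarsi (1992). Franquesa Monés et al. (2026) use $d^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Zhang et al. (2024) show that even verifying a proposed class takes $2^{\Omega(s)}$ tests, and our lower bounds use their device of deleting an edge from a clique. These bounds are all exponential on general DAGs.

**Expert-Aided Discovery.** The closest work is Hiremath et al. (2025). Wadhwa and Dong (2021) bound the samples saved by domain knowledge. Vashishtha et al. (2025) argue that imperfect experts should be asked about causal order, a view that our theorems support. Shan and Zhou (2026) learn how much to trust an imperfect prior, and Choo et al. (2023) use advice to save interventions. To our knowledge, no earlier result gives polynomial test or sample complexity on all DAGs from observational data and an expert with a constant error rate.

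**Algorithms with Noisy Comparisons.** Braverman and Mossel (2008) find a maximum likelihood order from noisy comparisons in time $d^{O(\gamma^{-4})}$. Bampis et al. (2025) build on this to solve several NP-hard permutation problems with predictions. Both need every comparison to be biased toward one total order. A DAG supplies no such order, since an expert has no correct direction to report for a nonadjacent pair. Our decoder combines Gibbs measures on orders in the style of Mallows (1957), the counting of cuts by integer partitions (Fomin and Pilipczuk, 2013), and the use of differential privacy to make data reusable (Dwork et al., 2015).

## 3 Problem Setup

Let $G$ be the true DAG on a set $V$ of $d$ vertices, with in-degree at most $\Delta$ and no hidden variables. Two DAGs are *Markov equivalent* exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). An edge is *compelled* if it has the same direction in every DAG equivalent to $G$. An algorithm *succeeds* if it outputs a DAG equivalent to $G$.

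For distinct $u,v\in W\subseteq V$, the test $\mathrm{CIT}(u,v;W)$ asks whether $x_u$ and $x_v$ are independent given the other variables of $W$. The test is *separated* if $W\setminus\{u,v\}$ d-separates $u$ and $v$ in $G$. It is *visible* if $u$ and $v$ are adjacent or have a common child in $W$. A *faithful oracle* answers "independent" exactly on the separated tests.

Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, and time counts arithmetic operations.

### 3.1 Experts and Data

The expert supplies signs $T_{uv}=-T_{vu}\in\{\pm1\}$, one entry per unordered pair. The value $T_{uv}=1$ is the guess $u\to v$. Questions cannot be repeated.

**Definition 3.1 ($\gamma$-expert).** Let $0\le\gamma<1/2$. A random $T$ is a *$\gamma$-expert* if, for every compelled edge $u\to v$,
$$\mathbb P(T_{uv}=1\mid\text{all other entries})\ge\tfrac12+\gamma .$$

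Nothing is assumed about nonadjacent pairs or reversible edges. Accuracies may differ between edges, and errors may be dependent. One example is an expert that answers pairs independently and reports the right direction with probability at least $2\gamma$ higher than the wrong one, with abstentions replaced by coin flips.

**Definition 3.2 (Regular model).** Let $x_v=\sum_{u\in\mathrm{Pa}(v)}\beta_{uv}x_u+\varepsilon_v$ with independent $\varepsilon_v\sim N(0,\omega_v)$. The weights are drawn once, independently, and then $n$ independent samples are observed. For $M\ge1$, the model is *$M$-regular* if:

- every $\omega_v\ge1/M$;
- every weight has density at most $M$ and second moment at most $M$;
- every $\mathbb Ex_v^2\le M$, where the expectation is over weights and noise.

The noise variances and weight laws are otherwise arbitrary and unknown. For example, unit noise with $N(0,1/(2d))$ weights is $d$-regular on every DAG with $d\ge2$.

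### 3.2 Design Criteria

We seek quantitative counterparts of the criteria of Hiremath et al. (2025).

- **D1 Safety.** For every expert, the method is consistent and needs only $2^{O(\Delta)}\mathrm{poly}(d)$ tests and samples.
- **D2 Tractability.** For a $\gamma$-expert with fixed $\gamma>0$, its tests, samples and time are polynomial on every DAG.
- **D3 No calibration.** It achieves the better of these guarantees without being told $\gamma$ or $\Delta$.

## 4 From Guesses to Cuts

### 4.1 A Single Witness for Each Vertex

Let $H=G[A]$ be an induced subgraph. For $v\in A$, let $K=K(v)$ consist of $v$ and its moral neighbors in $H$: its parents, its children and their other parents.

Call $t$ a *dominating sink* of a set if it lies in the set and all other members are its parents. Starting from $K$, delete dominating sinks one at a time until there is none. Call the remaining set $R=R(K)$; it may be empty. Every vertex of $R$ is a parent of every vertex of $K\setminus R$. We say that $v$ is *removable* if $v\notin R$.

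**Lemma 4.1 (Single witness).**

**(a)** Every sink of $H$ is removable and has $|K|\le\Delta+1$.

**(b)** Suppose $v$ is removable. Then its neighbors in $H$ are $K\setminus\{v\}$, and directing all its edges toward it gives a DAG equivalent to $H$. Every test on a set $W$ with $v\in W\subseteq K$ is visible.

**(c)** Suppose $v$ is not removable. Then two vertices of $R$ are d-separated in $H$ by the rest of $R$. Every edge from $R$ to $K\setminus R$ is compelled in $G$.

The proof is in Appendix A.1. Removability can therefore be decided from any list of subsets of $K$ that contains $R$. Wrong list entries are harmless, and the expert is informative on every pair crossing the cut.

### 4.2 Why a Short List Exists

Fix $0<g<1/2$ and sets $R\subseteq U$. The *cross entries* are the $T_{uv}$ with $u\in R$ and $v\in U\setminus R$. We say that $T$ is *$g$-biased toward $R$ on $U$* if each cross entry equals $1$ with probability at least $1/2+g$, given all other entries within $U$. By the tower rule, this property passes to subsets of $U$.

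Let $\lambda=\sqrt{(1+2g)/(1-2g)}$. Define a distribution on the orders $\pi$ of $U$ by
$$\mu_U(\pi)\propto\lambda^{\#\{(u,v):\ u\text{ precedes }v,\ T_{uv}=1\}}.$$
Let $\mathrm{inv}(\pi)$ count the pairs $u\in R$, $v\notin R$ in which $v$ precedes $u$, and put
$$Z_j(U)=\mu_U(\mathrm{inv}=j)\,/\,\mu_U(\mathrm{inv}=0).$$

**Lemma 4.2 (Partition bound).** Each $Z_j(U)$ is nonincreasing in the cross entries. If $T$ is $g$-biased toward $R$ on $U$ and $q=\sqrt{1-4g^2}$, then
$$\mathbb E\,\frac1{\mu_U(R\text{ is a prefix})}\le\prod_{i\ge1}\frac1{1-q^i}\le e^{1/g^2},\qquad \mathbb E\sum_{j\ge J}Z_j(U)\le e^{2/g^2-g^2J}.$$

**Proof sketch.** Moving $R$ to the front of an order changes only cross pairs, so the arbitrary comparisons cancel. The ways of undoing this move correspond to integer partitions. See Appendix A.2.

Neither bound depends on $|U|$. The product is below $7$ at 90% accuracy and below $300$ at 80% accuracy.

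### 4.3 Computing the List

Computing $\mu_K$ directly takes time exponential in $|K|$. We first shrink $K$ to a window whose size depends only on $g$, by repeatedly setting aside vertices that often come early in small random groups. Their scores are deliberately randomized, so that the surviving window reveals almost nothing about any single entry of $T$.

Given an integer budget $\ell\ge5$ and $\delta\in(0,1)$, set
$$g=\frac1{2\sqrt\ell},\qquad B=8\lceil C_0g^{-4}\rceil,\qquad m_*=B^8,\qquad L=\log(2d/\delta),$$
where $C_0$ is a sufficiently large absolute constant. Below, $r$ is a guess for the size of the target set.

> **Subroutine 1: Search$(T,U,r)$.** Let $m=|U|$. If $r\notin[0,m]$, return the empty list.
> 1. If $m\le m_*$, return all $r$-subsets $W$ with $\mu_U(W\text{ is a prefix})\ge\frac\delta2e^{-1/g^2}$.
> 2. If $r<m/2$, return the complements in $U$ of the sets in Search$(-T,U,m-r)$.
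> 3. For each $u\in U$, run $t=\lceil\sqrt m\rceil$ independent trials. A trial draws a uniform $B$-subset $X\subseteq U$ containing $u$ and an order $\pi\sim\mu_X$. With probability $1/2$ it records whether $u$ is among the first $B/4$ vertices of $\pi$. Otherwise it records a fair bit. Let $\hat h(u)$ be the mean of the $t$ bits.
> 4. Let $F$ be the $\lceil m/10\rceil$ vertices with largest $\hat h$, breaking ties by index.
> 5. For each $E\subseteq F$ with $|E|\le Lm^{-1/3}$, and each $W$ in Search$(T,U\setminus F,r-|F\setminus E|)$, output $W\cup(F\setminus E)$.

Let $\mathrm{Decode}(K,\ell,\delta)$ return all subsets of $K$ if $|K|\le\ell$. Otherwise it returns the union of the lists Search$(T,K,r)$ over $0\le r\le|K|$.

**Lemma 4.3 (List decoding a cut).** For every $T$, Decode returns at most $4d(d+1)e^{4\ell}/\delta^2$ sets, in time $2^{\mathrm{poly}(\ell)}\mathrm{poly}(d/\delta)$. If $T$ is $\ell^{-1/2}$-biased toward $R$ on $K$, then the list contains $R$ with probability at least $1-\delta$.

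The proof is in Appendix A.3.

## 5 An Expert Augmented Algorithm

### 5.1 Peel-Guess

> **Algorithm 1: Peel-Guess$(T,\ell,\delta)$.** Set $A=V$. While $A\neq\emptyset$:
> 1. For each $v\in A$, let $K(v)$ contain $v$ and all $u\in A\setminus\{v\}$ for which $\mathrm{CIT}(u,v;A)$ returns "dependent".
> 2. Examine the vertices by increasing $|K(v)|$, breaking ties by index. Reject $v$ if some $W\in\mathrm{Decode}(K(v),\ell,\delta/(4d^2))$ contains $v$ and some test $\mathrm{CIT}(a,b;W)$ returns "independent".
> 3. Stop at the first vertex $v$ that is not rejected. If all are rejected, take the first vertex.
> 4. Output $K(v)\setminus\{v\}$ as the parent set of $v$, and delete $v$ from $A$.

As in Hiremath et al. (2025), the expert only influences which tests are run.

### 5.2 Theoretical Guarantees

**Theorem 5.1 (Tests and time).** Peel-Guess uses $2^{O(\ell)}\mathrm{poly}(d/\delta)$ tests and $2^{\mathrm{poly}(\ell)}\mathrm{poly}(d/\delta)$ time. For every DAG and a faithful oracle:

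**(a)** For every $T$, each d-separation of the output holds in $G$.

**(b)** If $\ell>\Delta$, it succeeds for every $T$.

**(c)** If $T$ is a $\gamma$-expert and $\ell\ge\gamma^{-2}$, it succeeds with probability at least $1-\delta$.

With $n$ Gaussian samples, let a test return "independent" when the absolute sample partial correlation is at most $n^{-1/3}$.

**Theorem 5.2 (Samples).** There is an absolute constant $C$ with the following property. For every DAG, every $M$-regular model and every $n\ge(2^\ell dM/\delta)^C$, Peel-Guess succeeds with probability at least $1-\delta$ in each of these cases:

**(a)** $\ell>\Delta$ and $T$ is arbitrary, possibly depending on the weights and the data;

**(b)** $\ell\ge\gamma^{-2}$ and $T$ is a $\gamma$-expert independent of the weights.

**Theorem 5.3 (Optimality).** Let $\Delta<d$, and let $k=\min\{\Delta,\gamma^{-2}\}$ exceed an absolute constant. Suppose a method is given a $\gamma$-expert and the true skeleton, and succeeds with probability at least $2/3$ for every $\gamma$-expert and every DAG of in-degree at most $\Delta$.

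**(a)** If it uses a faithful oracle, it makes at least $2^{k/300}$ tests in the worst case.

**(b)** If it uses samples and works for all $d$-regular models, it needs at least $2^{k/300}$ samples.

Both bounds hold already for independent answers that are correct with probability exactly $1/2+\gamma$ on every edge.

Proofs are in Appendices A.4 to A.6. Together they give the following characterization.

**Corollary 5.4.** In the settings of Theorem 5.3, the optimal numbers of tests and of samples both lie between $2^{ck}$ and $2^{Ck}d^C$. They are polynomial in $d$ exactly when $\min\{\Delta,\gamma^{-2}\}=O(\log d)$.

For unrestricted DAGs, the threshold for polynomial complexity is thus an accuracy of $1/2+\Theta(1/\sqrt{\log d})$. The case $\gamma=0$ shows that no amount of adjacency advice reaches it.

**Remark 5.5 (No calibration).** With samples, take $\ell=\max\{5,\lfloor\log_2 n/(2C)\rfloor\}$. Theorem 5.2 then gives success once $n\ge2^{O(k)}\mathrm{poly}(dM/\delta)$, with $k=\Delta$ for an arbitrary expert. This choice takes time quasi-polynomial in $n$. Taking $\ell=\max\{5,\lfloor(\log n)^c\rfloor\}$ with $c$ small gives polynomial time, and still needs only polynomially many samples for each fixed $\gamma$ or $\Delta$. Both choices are consistent for every faithful Gaussian distribution and every expert, because eventually $\ell>\Delta$ and all tests are correct with probability tending to one.

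With an oracle, run $\ell=5,6,\dots$ and retain the output with fewest edges. A DAG satisfying Theorem 5.1(a) has more edges than $G$ unless it is equivalent to $G$ (Raskutti and Uhler, 2018). So, with probability at least $1-\delta$, the retained graph is correct after $2^{O(k)}\mathrm{poly}(d/\delta)$ tests and stays correct.

**Discussion.** The lower bounds match the exponent for tests and samples. The dependence of the running time on $\gamma$ is much larger, and we have not optimized any polynomial. Definition 3.1 excludes systematic mistakes on compelled edges, and under such mistakes only the guarantees in terms of $\Delta$ and Theorem 5.1(a) apply. It remains open whether time $2^{O(\gamma^{-2})}\mathrm{poly}(d)$ is achievable, and what happens with latent confounders.

## Appendix A: Lemmas, Theorems, and Proofs

### A.1 Proof of Lemma 4.1

Write $D=K\setminus R$. Each vertex of $D$ is adjacent to all other vertices of $K$ and is a child of all of $R$. Hence:

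$(\ast)$ Any two nonadjacent vertices of $K$ lie in $R$, and every vertex of $D$ is their common child.

**Part (a).** If $v$ is a sink, then $K$ consists of $v$ and its parents. So $v$ is the first vertex deleted.

**Part (b).** Since $v\in D$, its neighbors are exactly $K\setminus\{v\}$. Directing its edges toward it preserves acyclicity, the skeleton, and the v-structures that avoid $v$.

The vertex $v$ is not an endpoint of a v-structure in either graph. In $H$ all its moral neighbors are adjacent to it, and in the new graph it has no children. By $(\ast)$, any two nonadjacent neighbors of $v$ are its parents in both graphs. So the graphs are equivalent. Visibility also follows from $(\ast)$, with $v$ as the common child.

**Part (c), separation.** Let $A'$ consist of $R$ and its ancestors in $H$. Acyclicity gives $A'\cap D=\emptyset$, so $A'\cap K=R$. Two vertices of $R$ are d-separated by the rest of $R$ exactly when that set separates them in the moral graph of $H[A']$ (Lauritzen, 1996). It therefore suffices to find distinct $u,w\in R$ such that all moral neighbors of $u$ in $H[A']$ lie in $R\setminus\{w\}$.

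Let $Y$ consist of $v$ and its children in $A'$. The vertices of $Y$ and all their parents lie in $K\cap A'=R$. Let $z$ be the last vertex of $Y$ in a topological order.

- Suppose $z$ has no child in $A'$. Its moral neighbors in $H[A']$ are then its parents. As $R$ has no dominating sink, some $w\in R\setminus\{z\}$ is not a parent of $z$. Take $u=z$.
- Otherwise $z$ has a proper descendant $w\in R$. This $w$ comes after all of $Y$, so it is neither in $Y$ nor a parent of a vertex of $Y$. Take $u=v$.

**Part (c), compelled edges.** Let $G'$ be equivalent to $G$, and let $R'$ be the set obtained from $G'[K]$ by the same deletion procedure. The graphs $G[K]$ and $G'[K]$ have the same skeleton and v-structures, and so the same d-separations.

Choose a sink $a$ of $G[R]$ and a vertex $b\in R\setminus\{a\}$ that is not its parent. As $R$ is ancestral in $G[K]$, the rest of $R$ d-separates $a$ and $b$ in $G[K]$, and hence in $G'[K]$. By $(\ast)$ for $G'$, every vertex of $K\setminus R'$ is a common child of $a$ and $b$, so it cannot lie in $R$. Thus $R\subseteq R'$. In particular $R'\ne\emptyset$, and symmetry gives $R=R'$. All edges between $R$ and $D$ therefore point toward $D$ in $G'$. ∎

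### A.2 Proof of Lemma 4.2

We first record a domination fact. Condition on the non-cross entries and reveal the cross entries one at a time. Each equals $1$ with conditional probability at least $1/2+g$. So the cross entries can be coupled to dominate independent signs of mean $2g$.

For an order $\pi$, let $\pi^\circ$ move $R$ to the front while preserving the orders within $R$ and within $U\setminus R$. Let $\mu^\circ$ be $\mu_U$ conditioned on $\mathrm{inv}=0$. All orders with $\mathrm{inv}=0$ agree on the cross pairs, so $\mu^\circ$ does not depend on the cross entries. Since $\pi$ and $\pi^\circ$ differ only on the inverted pairs,
$$Z_j(U)=\sum_{\pi:\ \mathrm{inv}(\pi)=j}\mu^\circ(\pi^\circ)\prod_{\substack{u\in R,\ v\notin R\\ v\text{ precedes }u}}\lambda^{-T_{uv}} .$$
This is nonincreasing in each cross entry.

For independent signs of mean $2g$, each factor has mean $(\frac12+g)/\lambda+(\frac12-g)\lambda=q$. Given $\pi^\circ$, the order $\pi$ is determined by the number of vertices of $R$ that follow each vertex outside $R$. These numbers form a nonincreasing sequence with sum $j$. Hence $\mathbb EZ_j(U)\le p(j)q^j$, where $p(j)$ is the number of partitions of $j$.

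For $s>0$, Euler's product formula gives
$$\log\sum_jp(j)e^{-sj}=-\sum_{i\ge1}\log(1-e^{-si})=\sum_{i\ge1}\frac1{i(e^{si}-1)}\le\frac{\pi^2}{6s}.$$
We have $q\le e^{-2g^2}$ and $\sum_jZ_j(U)=1/\mu_U(R\text{ is a prefix})$. Taking $s=2g^2$ proves the first bound. For the second, use $q^j\le e^{-g^2J}e^{-g^2j}$ for $j\ge J$, and take $s=g^2$. ∎

### A.3 Proof of Lemma 4.3

**Step 1: One shrinking stage makes few mistakes.** Suppose $T$ is $g$-biased toward $R$ on $U$, with $m=|U|>m_*$ and $|R|\ge m/2$. We claim that for every integer $j\ge1$,
$$\mathbb P(|F\setminus R|\ge j)\le\exp(-jm^{1/3}).\tag{1}$$
We may assume $j\le m$.

Given $T$, let $f(u)$ be the probability that a trial for $u$ places $u$ among the first $B/4$ vertices. The bits for $u$ then have mean $h(u)=\frac14+\frac12f(u)$. If $u$ is uniform in $U$, it is uniform in $X$ given $X$. So $f$ averages to $1/4$ over $U$, and $h$ averages to $3/8$.

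If fewer than $m/10$ vertices have $\hat h\ge0.28$, the average of $\hat h$ is at most $0.352$. By Hoeffding's inequality for the $mt$ bits, this has probability at most $e^{-cm\sqrt m}\le e^{-cj\sqrt m}$. Outside this event, $|F\setminus R|\ge j$ implies that $\hat h$ averages at least $0.28$ over some $j$-subset $I$ of $U\setminus R$.

Fix a $j$-subset $I\subseteq U\setminus R$. Draw $u$ uniformly from $I$, and draw $X$ as in a trial for $u$. For large $C_0$, Hoeffding's inequality for sampling without replacement gives $|X\cap R|\ge3B/8$ with probability at least $0.99$. In that case, an order that places $u$ among the first $B/4$ vertices has at least $B/8$ inversions. Therefore
$$\frac1j\sum_{u\in I}f(u)\le0.01+Y,\qquad Y=\mathbb E_{u,X}\min\Big\{1,\sum_{i\ge B/8}Z_i(X)\Big\},$$
where $Z_i(X)$ refers to the target $R\cap X$.

The variable $Y$ is a nonincreasing function of the cross entries. To bound its upper tail, we may thus fix the other entries and take the cross entries to be independent with mean $2g$. Lemma 4.2 then gives $\mathbb EY\le e^{2/g^2-g^2B/8}\le0.01$.

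Changing $T_{ab}$ changes $Y$ by at most $c_{ab}=\mathbb P(a,b\in X)$. These numbers satisfy
$$c_{ab}\le\frac{2B}{jm}+\frac{B^2}{m^2}\le\frac{2B^2}{jm},\qquad\sum_{\{a,b\}}c_{ab}\le\frac{B^2}2 .$$
So $\sum c_{ab}^2\le B^4/(jm)\le1/(j\sqrt m)$. McDiarmid's inequality gives $\mathbb P(Y>0.03)\le e^{-cj\sqrt m}$.

If $Y\le0.03$, then $h$ averages at most $0.27$ over $I$. By Hoeffding's inequality for the $jt$ bits, $\hat h$ then averages at least $0.28$ over $I$ with probability at most $e^{-cj\sqrt m}$. A union bound over $I$ bounds the left side of (1) by $3m^je^{-cj\sqrt m}$. This proves (1) for large $C_0$.

**Step 2: The bias survives all stages.** Now let $T$ be $2g$-biased toward $R$ on $K$. Follow the *correct branch*. It starts with $r=|R|$, complements the target whenever line 2 applies, and takes $E$ to be the part of $F$ outside the target. For the analysis, we follow it even if $E$ exceeds the cap in line 5. Note that $-T$ is biased toward the complement of any set toward which $T$ is biased.

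Since $R$ is fixed, each window and target on this branch is a function of the earlier recorded bits alone. The likelihood of a sequence of bits given $T$ is therefore a product of factors $h(u)$ and $1-h(u)$, each in $[1/4,3/4]$.

Consider flipping one entry $T_{ab}$. At a stage of size $m$, this changes $f(u)$ by at most $\mathbb P(a,b\in X\mid u)$. The sum of these probabilities over $u$ is at most $B(B-1)/(m-1)\le B^2/m$. The logarithm is $4$-Lipschitz on $[1/4,3/4]$, so the log-likelihood of the stage changes by at most $2tB^2/m\le4B^2/\sqrt m$.

Each window is at most $0.9$ times the size of the previous one, and bits are drawn only while $m>m_*$. The total change over any number of stages is thus at most $80B^2/\sqrt{m_*}=80/B^2\le4g$.

By Bayes' rule, conditioning on the bits so far lowers the log-odds of a cross entry, given the other entries within $K$, by at most $4g$. The function $x\mapsto\log\frac{1+2x}{1-2x}$ has derivative at least $4$. Hence at every stage, conditionally on the earlier bits, the current array is $g$-biased toward the current target.

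**Step 3: The list contains $R$.** The case $|K|\le\ell$ is trivial. Otherwise, by Step 2 and (1), the correct set $E$ exceeds its cap at a given stage with probability at most $e^{-L}=\delta/(2d)$. There are at most $d$ stages. At the final window, Lemma 4.2 and Markov's inequality show that line 1 omits the target with probability at most $\delta/2$. If neither failure occurs, $R$ is returned.

**Step 4: Size and time.** The window sizes $m$ are the same on all branches. For each initial $r$, the number of leaves is at most
$$\prod_m(m+1)^{Lm^{-1/3}}\le e^L=2d/\delta,$$
because $\sum_mm^{-1/3}\log(m+1)\le1$ for large $m_*$.

The prefix probabilities of the $r$-subsets sum to one, so each leaf returns at most $2e^{1/g^2}/\delta=2e^{4\ell}/\delta$ sets. There are at most $d+1$ initial values of $r$, which gives the size bound. Sampling from $\mu_X$ and computing prefix probabilities involve only sets of size at most $m_*=\mathrm{poly}(\ell)$. Each takes time $2^{\mathrm{poly}(\ell)}$ by enumerating orders. ∎

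### A.4 Proof of Theorem 5.1

The resource bounds follow from Lemma 4.3. There are at most $d^2$ calls to Decode, and each listed set causes at most $d^2$ tests.

**Part (a).** When $v$ is deleted, it is d-separated from each $u\in A\setminus K(v)$ by $A\setminus\{u,v\}$. By the intersection property of d-separation, it is d-separated from $A\setminus K(v)$ by $K(v)\setminus\{v\}$. These are the ordered local Markov statements of the output. They imply all its d-separations by the semigraphoid axioms.

For the remaining parts, define the *ideal run*. It starts from $A=V$, computes each $K(v)$ from $G[A]$, and examines vertices in the algorithm's order. It deletes the first removable vertex and repeats. This run depends only on $G$. By Lemma 4.1(a) it is well defined, and it examines only sets with $|K(v)|\le\Delta+1$.

Draw in advance the lists for its at most $d^2$ examinations. Let $\mathcal T$ contain the tests in line 1 of the ideal run and all tests on sets in these lists.

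**Lemma A.1.** Suppose that the list of every non-removable vertex examined in the ideal run contains its set $R$. Suppose also that every separated test in $\mathcal T$ returns "independent" and every visible test in $\mathcal T$ returns "dependent". Then Peel-Guess succeeds, whatever the other tests return.

*Proof.* We show two things by induction. The algorithm follows the ideal run, and $G[A]$ together with the edges output so far forms a DAG $G_A$ equivalent to $G$.

The set $A$ is ancestral in $G_A$, so each d-separation of $G[A]$ holds in $G$. A test in line 1 is therefore visible if its pair is morally adjacent in $G[A]$, and separated otherwise. So each $K(v)$ is computed correctly.

By Lemma 4.1(c), every non-removable vertex examined is rejected. By Lemma 4.1(b), the first removable vertex is accepted. Redirecting its edges within $A$ preserves the v-structures inside $A$. It also preserves those with a collider outside $A$, since the skeleton and the parent sets outside $A$ are unchanged. This completes the induction. The output is $G_\emptyset$. ∎

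**Part (b).** If $\ell>\Delta$, each list of the ideal run contains all subsets of its set $K(v)$. Lemma A.1 applies.

**Part (c).** The sets $K$ and $R$ of the ideal run do not depend on $T$. For each non-removable vertex, Lemma 4.1(c) and Definition 3.1 show that $T$ is $\gamma$-biased toward $R$ on $K$. Also $\gamma\ge\ell^{-1/2}$. By Lemma 4.3 and a union bound, all required sets are listed with probability at least $1-\delta/4$. Lemma A.1 applies. ∎

### A.5 Proof of Theorem 5.2

Let $\Lambda=4d^2M/\delta$. Let $\mathcal E$ be the event that all $\beta_{uv}^2\le\Lambda$ and all $\mathrm{Var}(x_v\mid\beta)\le\Lambda$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le\delta/4$.

**Lemma A.2.** For a fixed visible test $\mathrm{CIT}(u,v;W)$ with population partial correlation $\rho$, and every $\epsilon>0$,
$$\mathbb P(\mathcal E,\ |\rho|\le\epsilon)\le2\Lambda^4\sqrt\epsilon .$$

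*Proof.* After possibly swapping $u$ and $v$, there is $z\in W$ with $u\in\mathrm{Pa}(z)$ and $v\in\mathrm{Pa}(z)\cup\{z\}$. Condition on all weights of edges that do not point into $z$. The precision matrix is
$$\Theta=\Theta^0+aa^\top/\omega_z,\qquad a=e_z-\sum_{y\in\mathrm{Pa}(z)}\beta_{yz}e_y,$$
where $\Theta^0$ is now fixed. The restriction of $\Theta^0$ to $V\setminus\{z\}$ is the precision matrix of the model with $z$ deleted, and is positive definite.

Put $N=V\setminus W$, and define
$$\Gamma=\Theta^0_{WN}(\Theta^0_{NN})^{-1},\qquad b=a_W-\Gamma a_N,\qquad s=a_N^\top(\Theta^0_{NN})^{-1}a_N .$$
Terms involving $N$ vanish if $N$ is empty. Minimizing the quadratic form of $\Theta$ over the coordinates in $N$ gives the precision matrix of $x_W$:
$$\Theta^W=\Theta^0_{WW}-\Gamma\Theta^0_{NW}+\frac{bb^\top}{\omega_z+s}.$$
Neither $b_v$ nor $s$ involves $\beta_{uz}$. So $\Theta^W_{uv}$ is affine in $\beta_{uz}$, with slope $-b_v/(\omega_z+s)$.

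*The denominator is not large.* The number $s$ is a conditional variance of $\sum_{y\in N\cap\mathrm{Pa}(z)}\beta_{yz}x_y$ in the model with $z$ deleted. That deletion does not change the law of the parents of $z$. On $\mathcal E$, therefore, $\omega_z+s\le\Lambda+d^2\Lambda^2\le\Lambda^3$.

*The numerator is rarely small.* We claim that $\mathbb P(\mathcal E,|b_v|\le\eta)\le\Lambda^2\eta$. We may assume $\eta<1/2$. If $v\ne z$, then $b_v$ has coefficient $-1$ on $\beta_{vz}$, and the probability is at most $2M\eta$. If $v=z$, then
$$b_z=1+\sum_{y\in N\cap\mathrm{Pa}(z)}\Gamma_{zy}\beta_{yz}.$$
If all these coefficients satisfy $|\Gamma_{zy}|\le1/(2d\sqrt\Lambda)$, then $b_z\ge1/2$ on $\mathcal E$. Otherwise, integrating over a weight with a larger coefficient bounds the probability by $4dM\sqrt\Lambda\,\eta$. The claim follows.

*Conclusion.* On $\mathcal E$ we have $\Theta^W_{yy}\le\Theta_{yy}\le M(1+d\Lambda)\le\Lambda^2$ for all $y\in W$. So $|\rho|\le\epsilon$ forces $|\Theta^W_{uv}|\le\Lambda^2\epsilon$. The event $\{|b_v|>\eta,\ \omega_z+s\le\Lambda^3\}$ does not involve $\beta_{uz}$. On it, the last inequality confines $\beta_{uz}$ to an interval of length at most $2\Lambda^5\epsilon/\eta$. The total probability is thus at most $\Lambda^2\eta+\Lambda^6\epsilon/\eta$. Take $\eta=\Lambda^2\sqrt\epsilon$. ∎

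Let $\tau=n^{-1/3}$, and note that $n\ge2d$. For any test, the two regression residuals have a $2\times2$ Wishart Gram matrix with at least $n/2$ degrees of freedom. Scale it to have unit expected diagonal. By Bernstein's inequality, its entries are within $\tau/6$ of their means except with probability $6e^{-cn\tau^2}$. In that case $|\hat\rho-\rho|\le\tau$. There are at most $d^22^d$ tests in total. For large $C$, all of them satisfy $|\hat\rho-\rho|\le\tau$ with probability at least $1-\delta/4$.

The family $\mathcal T$ has size $2^{O(\ell)}\mathrm{poly}(d/\delta)$ and is independent of the weights. In case (a) it depends only on $G$. In case (b) it depends only on $G$, $T$ and the decoder's coins. By Lemma A.2, the probability that $\mathcal E$ holds and some visible test in $\mathcal T$ has $|\rho|\le2\tau$ is at most $2\Lambda^4|\mathcal T|\sqrt{2\tau}$. This is at most $\delta/4$ for large $C$.

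As in Appendix A.4, the lists fail with probability at most $\delta/4$. Outside these four failure events, the hypotheses of Lemma A.1 hold. ∎

### A.6 Proof of Theorem 5.3

We use Fano's inequality in list form. Let $S$ be uniform on $N$ values. If a list of at most $Q$ values, computed from $Y$ and independent coins, contains $S$ with probability $\alpha$, then
$$\alpha\log(N/Q)\le I(S;Y)+\log2.\tag{2}$$

**The graphs.** Let $m=\lfloor k/100\rfloor$ and $s=m+2$. For $S\subseteq[m]$, arrange $s$ vertices in this order: the elements of $S$, two special vertices $u,v$, and the elements of $[m]\setminus S$. Within each group use increasing order. Let $G_S$ have all forward edges except $u\to v$, and let the other $d-s$ vertices be isolated.

These DAGs have in-degree at most $\Delta$ and share one skeleton. They are pairwise inequivalent, since $u\to z\leftarrow v$ is a v-structure exactly when $z\in[m]\setminus S$. Draw $S$ uniformly.

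**The expert.** Let the answers be independent, correct with probability $1/2+\gamma$ on edges, and uniform elsewhere. Each answer on an edge has KL divergence at most $4\gamma^2$ from a fair sign. Hence
$$I(S;T)\le2\gamma^2s^2\le8\gamma^2m^2\le0.08\,m.\tag{3}$$

**Part (a).** Every vertex of $S$ is a common parent of $u$ and $v$, and every other vertex of $[m]$ is a common child. So the only separated tests between non-isolated vertices are $\mathrm{CIT}(u,v;W)$ with $W\cap[m]=S$.

Suppose the method makes at most $Q$ tests. Simulate it for at most $Q$ tests, answering "dependent" between non-isolated vertices and "independent" otherwise. List the sets $W\cap[m]$ that it queries and the set corresponding to its output, if any. If $S$ is not among the queried sets, the simulation agrees with the real run. So this list of at most $Q+1$ sets contains $S$ whenever the method succeeds. By (2) and (3),
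$$\log(Q+1)\ge m\log2-\tfrac32(0.08m+\log2).$$
For large $k$ this gives $Q\ge2^{m/2}\ge2^{k/300}$.

**Part (b).** We use the order-invariant Wishart prior (Geiger and Heckerman, 2002). Set $\nu=4s$. Independently for each position $j=1,\dots,s$ of the order, draw $1/\omega_j\sim\chi^2_{\nu-s+j}/\nu$. Then draw independent weights $\beta_{ij}\sim N(0,\omega_j/\nu)$ for all $i<j$. Isolated variables are standard normal.

By Bartlett's decomposition, the precision matrix of the $s$ variables is Wishart with $\nu$ degrees of freedom and scale $I/\nu$, whatever the order. The marginal law $P_0$ of the $n$ samples is therefore the same for all $S$. The expected covariance is $\frac\nu{\nu-s-1}I\preceq2I$. Let $P_S$ be the law of the samples when $\beta_{uv}$ is set to zero, so that the graph is $G_S$.

*These models are regular.* For large $s$, all $\omega_j$ lie in $[1/2,2]$ with probability at least $0.99$. Given such variances, the weights are independent and centered, with variance at most $1/(2s)$ and density at most $2\sqrt s$. Induction on
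$$\mathbb Ex_j^2=\omega_j+\sum_{i<j}\mathbb E\beta_{ij}^2\,\mathbb Ex_i^2$$
gives $\mathbb Ex_j^2\le4$. So the model is $d$-regular. Given data from $P_S$, the method therefore identifies $S$ with probability at least $0.65$.

*The data reveal little.* Condition on all parameters except $\beta_{uv}$; they have the same law under $P_S$ and $P_0$. The two laws of the data then differ only in the conditional law of column $v$ given the earlier columns. Let $X_u\in\mathbb R^n$ be column $u$. After subtracting the common mean, the conditional law of column $v$ is

- $N(0,\omega_vI)$ under $P_S$;
- $N(0,\omega_v(I+X_uX_u^\top/\nu))$ under $P_0$.

The divergence of the first from the second is at most $\frac12\log(1+\|X_u\|^2/\nu)$. Since $\mathbb E\|X_u\|^2\le2n$, the chain rule, data processing and Jensen's inequality give
$$I(S;\text{data})\le\mathbb E_S\,\mathrm{KL}(P_S\|P_0)\le\tfrac12\log(1+n).$$

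The data and $T$ are independent given $S$, so their joint information about $S$ is at most the sum of this bound and (3). Inequality (2) with $Q=1$ yields
$$0.65\,m\log2\le\tfrac12\log(1+n)+0.08\,m+\log2 .$$
For large $k$ this gives $n\ge2^{m/2}\ge2^{k/300}$. ∎
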